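\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[a4paper, total={5.3in, 8in}]{geometry}

\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ideal}{\varphi^{\mu}_{\mathrm{id}}}
\newcommand{\emp}{\varphi^{M}_{\mathrm{id}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sample bounds for ideal Boolean classifiers\\ via weighting and pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jaakkola, Janhunen,
Kuusisto, Rankooh and Vilander on how much data suffices for the best Boolean
classifier on a sample to agree with the best one for the underlying
distribution. We weight each row of the sample by $1-\varepsilon$,
$1+\varepsilon$ or $1$ and multiply the weights. The identity
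$(1-\varepsilon)(1+\varepsilon)=1-\varepsilon^2$ then does the work that
Hoeffding's inequality does in the original proof, with no loss in the
constants and no parameter to optimize. A few further lines show that the
number of features can be deleted from the bound.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Short Boolean formulas are attractive classifiers because a person can read
them. Someone who reads a formula learned from data will also want to know
whether it describes the source of the data or only the sample at hand.

This article concerns the guarantee of this kind given by Jaakkola, Janhunen,
Kuusisto, Rankooh and Vilander \cite{source}. Their method groups the rows of a
table by \emph{type}, that is, by the values of the Boolean features in a set
$\tau$, and labels each type by a majority vote. Their main theorem says that
\[
n\geq \frac{2\ln(2^{|\tau|+1}/\delta)}{\varepsilon^2}
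\]
random rows suffice for the following to hold with probability at least
$1-\delta$: the vote finds the likelier label for every type whose two labelled
versions differ in probability by at least $\varepsilon$. We prove this theorem
from first principles.

\subsection{Overview of the proof and contributions}

Fix such a type, and suppose $\varepsilon<1$. A row of this type is \emph{good}
if it carries the likelier label and \emph{bad} otherwise. The proof has three
steps; \emph{Appendix~\ref{app:main} gives it in full.}

\begin{enumerate}
\item
Give weight $1-\varepsilon$ to good rows, $1+\varepsilon$ to bad rows and $1$
to rows of other types. A random row has mean weight at most $1-\varepsilon^2$,
so the product of the $n$ weights has mean at most $(1-\varepsilon^2)^n$.
\item
If the vote goes wrong, each good row can be paired with a bad row of its own.
There are at most $n/2$ pairs, each contributing the factor $1-\varepsilon^2$,
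and unpaired rows have weight at least $1$. So the product is then at least
$(1-\varepsilon^2)^{n/2}$.
\item
Dividing, the vote goes wrong with probability at most
$(1-\varepsilon^2)^{n/2}\leq e^{-n\varepsilon^2/2}$. Now add over the at most
$2^{|\tau|}$ types.
\end{enumerate}

This proof is our main contribution. It quotes no concentration inequality, and
the only fact it needs from analysis is $1-x\leq e^{-x}$, which turns the result
into the logarithmic form of the statement. As a supplement, we show that the
same argument allows $2^{|\tau|+1}$ to be replaced by $2$
(Theorem~\ref{thm:free}) and yields the error estimate of \cite{source}
(Corollary~\ref{cor:error}).

\subsection{Further related work}

The proof in \cite{source} applies Hoeffding's inequality \cite{hoeffding}
separately to the numbers of good and bad rows. A routine shortcut is to apply it
once, to their difference. Either way the work is done inside the cited
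inequality, whose usual proof passes to exponential moments, bounds them by
convexity and a second-order Taylor estimate, and optimizes a parameter.

The simplest earlier self-contained route we know is Chernoff's method
\cite{chernoff} applied directly to the vote. If a row is good with probability
$\alpha$ and bad with probability $\beta$, the method bounds the probability of
a wrong vote by $(1-\alpha-\beta+\alpha/\lambda+\beta\lambda)^n$ for each
$\lambda\geq1$. One takes the minimizer $\lambda=\sqrt{\alpha/\beta}$, or a
limit if $\beta=0$, and obtains the Bhattacharyya bound
$(1-(\sqrt{\alpha}-\sqrt{\beta})^2)^n$. One must then still prove that
$(\sqrt{\alpha}-\sqrt{\beta})^2\geq(\alpha-\beta)^2/2$. Exponential bounds of
this kind for majority votes over finitely many types go back to Glick
\cite{glick}; see also \cite[Chapter~27]{dgl} and, for estimating a mode,
\cite[Theorem~1]{arnal}. Our proof needs neither the minimization nor the
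comparison of square roots. The mean of our weight is
$1-\varepsilon(\alpha-\beta)$, so the hypothesis $\alpha-\beta\geq\varepsilon$
applies to it as it stands.

The ingredients of our proof are classical. The product of the weights is the
capital of a gambler who stakes a fixed fraction in every round, as in Kelly
\cite{kelly} and in Shafer and Vovk's proof of the law of large numbers
\cite[Chapter~1]{shafervovk}. Bounding a multiplicative weight from both sides is
how the weighted majority algorithm \cite{lw} and AdaBoost \cite{fs} are
analysed, and the expression $(1-\varepsilon^2)^{n/2}$ is familiar from the
latter. Among proofs of tail bounds, the closest are that of Impagliazzo and
Kabanets \cite{ik} and the encoding argument in Mulzer's survey
\cite[Section~3.4]{mulzer}. These also estimate a product of weights, but they
treat arbitrary thresholds and end with a relative entropy that remains to be
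estimated. The bound in step~3 is itself a special case of
\cite[Theorem~1]{hoeffding}, and we do not claim it as new. What we add is the
observation that for the theorem of \cite{source}, the weights $1\pm\varepsilon$
and a pairing of rows replace all of these calculations.

Finally, a discrete distribution can be learned in the maximum norm from a number
of samples that does not depend on the size of its support \cite{waggoner,kp}.
The existence of \emph{some} sample bound independent of $\tau$ is therefore
known. The point of Theorem~\ref{thm:free} is that the very sample size used in
\cite{source} for one type already serves all types at once.

\section{Preliminaries}\label{sec:preliminaries}

We use the notation of \cite{source}. Throughout, $\tau$ is a finite set of
proposition symbols, the \textbf{vocabulary}, and $q\notin\tau$ is the target
symbol. A \textbf{$\tau$-type} is a conjunction that contains exactly one of $p$
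and $\neg p$ for each $p\in\tau$, and nothing else. The $2^{|\tau|}$ types form
the set $T_\tau$. The literals $q$ and $\neg q$ are the \textbf{labels}, and
$\bar\ell$ is the label opposite to $\ell$. A \textbf{row} is an element
$t\land\ell$ of $T_{\tau\cup\{q\}}$, where $t\in T_\tau$ and $\ell$ is a label.

Let $\mu$ be an arbitrary probability distribution on $T_{\tau\cup\{q\}}$, and
write $\mu(t)=\mu(t\land q)+\mu(t\land\neg q)$. A \textbf{sample} $M$ of size
$n\geq1$ consists of $n$ rows drawn independently from $\mu$. A type $t$ is
\textbf{$\varepsilon$-separated} by $\mu$ if
\[
|\mu(t\land q)-\mu(t\land\neg q)|\geq\varepsilon .
\]

A propositional formula $\varphi$ over $\tau$ gives the label $q$ to the types
that satisfy it and $\neg q$ to the rest. Its \textbf{true error}
$\err_\mu(\varphi)$ is the probability that it mislabels a row drawn from $\mu$,
and its \textbf{empirical error} $\err_M(\varphi)$ is the fraction of the rows of
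$M$ that it mislabels. Two formulas \textbf{agree} on $t$ if they give it the
same label.

The \textbf{ideal classifier} $\ideal$ is the disjunction of the types $t$ with
$\mu(t)>0$ and $\mu(t\land q)\geq\mu(t\land\neg q)$. The \textbf{empirical ideal
classifier} $\emp$ is the disjunction of the types $t$ occurring in $M$ for which
$t\land q$ occurs at least as often as $t\land\neg q$. As they choose a best label
type by type, these formulas minimize $\err_\mu$ and $\err_M$, respectively.
Nothing below depends on how ties and absent types are labelled.

\section{Bounds on sample size}\label{sec:bounds}

We begin with the theorem of \cite{source}, with its hypotheses and constants
unchanged. The new proof is in Appendix~\ref{app:main}.

\begin{theorem}[{\cite[Theorem 3.1]{source}}]\label{thm:main}
Suppose that $\varepsilon,\delta>0$ and that $M$ is a sample from $\mu$ of size
\[
n\geq\frac{2\ln(2^{|\tau|+1}/\delta)}{\varepsilon^2}.
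\]
With probability at least $1-\delta$, the formulas $\emp$ and $\ideal$ agree on
all types that are $\varepsilon$-separated by $\mu$. If every type is
$\varepsilon$-separated, the two classifiers thus coincide with probability at
least $1-\delta$.
\end{theorem}

The term $2^{|\tau|}$ comes from allowing every type the same probability of
failure. Running the argument on the rows of type $t$ alone shows that $t$ needs
only the share $\mu(t)\delta$, and these shares add up to $\delta$ however many
types there are. This gives the following strengthening, proved in
Appendix~\ref{app:free}.

\begin{theorem}\label{thm:free}
For every vocabulary $\tau$, the conclusion of Theorem~\ref{thm:main} holds
already when
\[
n\geq\frac{2\ln(2/\delta)}{\varepsilon^2}.
\]
\end{theorem}

The proof of Theorem~\ref{thm:main} also has the following corollary, which is
the standard bound for minimizing empirical error over a finite class
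(cf.\ \cite{dgl}). It implies \cite[Corollary~3.2]{source}, where the same
conclusion is drawn from
$n\geq 2^{2|\tau|+1}\ln(2^{|\tau|+1}/\delta)/\varepsilon^2$.

\begin{corollary}\label{cor:error}
Suppose that $\varepsilon,\delta>0$ and that $M$ is a sample from $\mu$ of size
\[
n\geq\frac{2\,(2^{|\tau|}\ln2+\ln(1/\delta))}{\varepsilon^2}.
\]
With probability at least $1-\delta$, the true errors satisfy
$\err_\mu(\emp)<\err_\mu(\ideal)+\varepsilon$.
\end{corollary}

\begin{proof}
Up to equivalence there are $N=2^{2^{|\tau|}}$ formulas over $\tau$. Let
$\varphi$ be one with $\err_\mu(\varphi)\geq\err_\mu(\ideal)+\varepsilon$. Call a
row good if $\varphi$ mislabels it and $\ideal$ does not, and bad in the reverse
case. Then
$\Pr[\text{good}]-\Pr[\text{bad}]=\err_\mu(\varphi)-\err_\mu(\ideal)\geq\varepsilon$.
If $\varphi$ minimizes $\err_M$, then $M$ has no more good rows than bad ones. By
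inequality \eqref{eq:vote} of Appendix~\ref{app:main}, this has probability at
most $e^{-n\varepsilon^2/2}\leq\delta/N$. Now add over all such $\varphi$.
\end{proof}

For a numerical example, take $\delta=0.01$ and $\varepsilon=0.05$.
Theorem~\ref{thm:main} asks for $5903$ rows when $|\tau|=3$ and for $9784$ rows
when $|\tau|=10$. By Theorem~\ref{thm:free}, $4239$ rows are enough for any
number of features. With $|\tau|=3$, the error guarantee of
Corollary~\ref{cor:error} holds from $8121$ rows on.

\section{Conclusions}\label{sec:conclusions}

We have derived the sample bound of \cite{source} by estimating one product in
two ways: its mean from above by independence, and its value on a misleading
sample from below by pairing. The same estimate removes the number of features
from the bound. Here, as in the original theorem, the vocabulary is fixed before
the sample is drawn. Guarantees that account for the particular feature selection
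procedures used in \cite{source} are a natural topic for further work.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an $\varepsilon$-separated type $t$, and let $\ell$ be the label that
$\ideal$ gives it. Call a row \emph{good} if it is $t\land\ell$ and \emph{bad} if
it is $t\land\bar\ell$, so that
\begin{equation}\label{eq:gap}
\Pr[\text{good}]-\Pr[\text{bad}]\geq\varepsilon .
\end{equation}
Let $g$ and $b$ count the good and bad rows of $M$. The two classifiers can
disagree on $t$ only if $g\leq b$. We claim that
\begin{equation}\label{eq:vote}
\Pr[g\leq b]\leq(1-\varepsilon^2)^{n/2}.
\end{equation}
By \eqref{eq:gap} we have $\varepsilon\leq1$, and if $\varepsilon=1$, then all
rows are good with probability $1$. So let $\varepsilon<1$, and put
\[
X=(1-\varepsilon)^g(1+\varepsilon)^b .
\]
This is a product of $n$ independent positive factors, one per row, each with
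mean $1-\varepsilon\Pr[\text{good}]+\varepsilon\Pr[\text{bad}]\leq1-\varepsilon^2$.
If $g\leq b$, then $g\leq n/2$ and
$X\geq(1-\varepsilon)^g(1+\varepsilon)^g=(1-\varepsilon^2)^g\geq(1-\varepsilon^2)^{n/2}$.
Hence
\[
(1-\varepsilon^2)^{n/2}\,\Pr[g\leq b]\;\leq\;\E[X]\;\leq\;(1-\varepsilon^2)^n,
\]
which gives \eqref{eq:vote}. Adding over the at most $2^{|\tau|}$ types that are
$\varepsilon$-separated, the probability of a disagreement on any of them is at
most $2^{|\tau|}e^{-n\varepsilon^2/2}\leq\delta$. \qed

\medskip
For use in the two supplementary results, note that the proof of \eqref{eq:vote}
applies to any $n\geq1$ independent rows and any two mutually exclusive
properties ``good'' and ``bad'' that satisfy \eqref{eq:gap}.

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

We may assume $\delta<1$. Keep $t$, $g$ and $b$ as above, and put $m=\mu(t)$ and
$s=\varepsilon/m$. Both numbers lie in $(0,1]$. Condition on the set of positions
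in $M$ whose rows have type $t$, and let $k$ be its size. These $k$ rows are still
independent, and each satisfies \eqref{eq:gap} with $s$ in place of
$\varepsilon$. By \eqref{eq:vote} and $1-s^2\leq(1-s^2/2)^2$, the conditional
probability of $g\leq b$ is at most $(1-s^2/2)^k$. This bound is trivially true
for $k=0$ as well.

Each of the $n$ rows has type $t$ independently with probability $m$, so
\[
\Pr[g\leq b]\leq\E\big[(1-s^2/2)^k\big]=(1-ms^2/2)^n
\leq e^{-n\varepsilon^2/(2m)}\leq(\delta/2)^{1/m}\leq\delta m .
\]
The last step uses $\delta^{1/m}\leq\delta$ and $2^{1/m}\geq1/m$. Adding over the
$\varepsilon$-separated types bounds the probability of a disagreement on any of
them by $\delta\sum_{t\in T_\tau}\mu(t)=\delta$. \qed

\end{document}
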